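\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{^\top}
\newcommand{\1}{\mathbf{1}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Inference for the non-stationary Hawkes process with non-exponential kernel and unspecified baseline}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Hawkes process attributes the clustering of events to a varying baseline intensity and to excitation by past events. For non-exponential kernels, Kwan, Chen and Dunsmuir proved that the intensity is asymptotically ergodic and that the parameters can be estimated at the root-$n$ rate, provided the baseline is Lipschitz and lies in a known parametric family. We remove both requirements. Asymptotic ergodicity and consistent estimation of the kernel need no continuity of the baseline. If the unknown baseline is merely continuous, the kernel can be estimated at rate $n^{-1/2+\epsilon}$ for every $\epsilon>0$. The root-$n$ rate is attainable uniformly over a modulus of continuity if and only if that modulus is H\"older of some positive order, however small. In that case we construct asymptotically normal estimators and determine the exact local minimax risk. The kernel need not have any moment.
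\end{abstract}

\section{Introduction}

The self-exciting process of Hawkes \cite{H71} is a point process $N$ with intensity
\begin{equation}\label{eq:int}
\lambda_t=\mu(t)+\int_{-\infty}^{t-}g(t-s)\dd N_s .
\end{equation}
The baseline $\mu$ is the rate of spontaneous events, the kernel $g\ge0$ is the effect of a past event, and $\eta=\int g<1$ is the branching ratio. Likelihood theory for a constant baseline goes back to Ogata \cite{O78}. Chen and Hall \cite{CH13} allowed the baseline to vary, and Clinet and Potiron \cite{CP18} handled time-varying parameters by comparison with stationary processes on blocks.

Our starting point is the work of Kwan, Chen and Dunsmuir \cite{KCD}, in which $\mu(t)=\nu(t/n)$, the process is observed on $[0,n]$, and the kernel is general, so that no Markov property is available. Their main theorem states that the intensity and its parameter derivatives are asymptotically ergodic when $\nu$ is Lipschitz. They deduce that the maximum likelihood estimator (MLE) is consistent and asymptotically normal. Deschatre, Gruet and Lotz \cite{DGL} extended this to multivariate and nonlinear processes with a time-varying branching ratio. The limit theorems of both papers require $\nu$ to be known up to finitely many parameters.

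That requirement is hard to defend in applications, where unmodelled variation of the baseline is easily mistaken for excitation \cite{FS15}. Less is known without it. Chen and Hall \cite{CH16} discuss the resulting identifiability problem. Mammen \cite{M17} obtains nonparametric rates for compactly supported kernels. Mossel and Sridhar \cite{MS26} recover the interaction graph under differentiable baselines. Duverger and Rousseau \cite{DR26} develop semiparametric efficiency theory for stationary processes. We know of no earlier result that estimates the kernel efficiently when the baseline is unspecified, or that identifies the regularity needed for the root-$n$ rate.

We work with the univariate linear model of \cite{KCD}. We first prove its ergodic theorem for all bounded measurable baselines and all continuous test functions of the given growth, under the exact integrability condition. We then leave the baseline unspecified and obtain the following results for the kernel parameter.
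\begin{center}
\begin{tabular}{lll}
\hline
Unknown baseline & Result & Theorem\\
\hline
measurable & consistency & \ref{thm:cons}\\
continuous & rate $n^{-1/2+\epsilon}$, but not $n^{-1/2}$ uniformly & \ref{thm:rate}, \ref{thm:iff}\\
H\"older of any order $\alpha>0$ & root-$n$ normality, exact minimax risk & \ref{thm:an}, \ref{thm:lam}\\
\hline
\end{tabular}
\end{center}
The optimal covariance is $\Gamma_k^{-1}$, where $k$ is the least positive integer with $(2k+2)\alpha\ge1$. Here $\Gamma_1$ is the usual semiparametric information. The matrices $\Gamma_k$ tend to zero geometrically, yet each is positive definite. The reason is that excitation produces chains of events of every length, which small fluctuations of the baseline cannot fully imitate.

Several ideas are borrowed. Estimating equations that are insensitive to a nuisance parameter to high order appear in \cite{WL96,RLTV,MSZ,BJW}, and $\Gamma_k$ is a point process version of the information in the projected score of \cite{WL96}. Differencing, moment-matching priors and the exponent $1/4$ are familiar from variance estimation in regression \cite{WBCL}. Approaching efficiency by adding moment conditions follows \cite{Ha82,Ch87}. Jung and Lee \cite{JL26} use third-order cumulants to separate excitation from latent immigration. The main new tool is a duality between two families of iterated integrals of the Hawkes process (Lemma~\ref{lm:chaos}). It shows that iterated integrals of the residuals carry all the usable information. Their explicit form also lets us take their order as large as a multiple of $\log n$.

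Section~\ref{sec:setup} fixes the model. Section~\ref{sec:erg} contains the ergodic theorem and its consequence for the MLE. Section~\ref{sec:inf} treats consistency, asymptotic normality and optimality for an unspecified baseline. Examples follow in Section~\ref{sec:ex} and concluding remarks in Section~\ref{sec:con}. Appendix~\ref{app:A} collects preparatory results, and Appendix~\ref{app:B} proves the technical statements of Sections~\ref{sec:erg} and~\ref{sec:inf}.

\section{Setup and notation}\label{sec:setup}

Let $\mu:\R\to[0,\bar\nu]$ be measurable. Kernels vanish on $(-\infty,0]$. We construct the process \eqref{eq:int} as in \cite{HO74}: immigrants form a Poisson process of rate $\mu$, and an immigrant at $t$ founds an independent cluster $C_t$, consisting of itself and its descendants. Let $(\F_t)$ be the natural filtration. Write $N(\varphi)=\int\varphi\dd N$ and $\dd M_t=\dd N_t-\lambda_t\dd t$.

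Put $R=\sum_{j\ge1}g^{*j}$ and $f^\sharp=f+f*R$. Then $f=f^\sharp-f^\sharp*g$, so $f\mapsto f^\sharp$ is injective. Iterating $\lambda-\E\lambda=g*(\lambda-\E\lambda)+g*\mathrm{d}M$ gives the well-known representation (see \cite{BDM})
\begin{equation}\label{eq:rep}
\int f(t-s)\dd N_s=\E\int f(t-s)\dd N_s+\int f^\sharp(t-s)\dd M_s,\qquad f\in L^1 .
\end{equation}
Note that $g^\sharp=R$, and that $R$ is bounded when $g$ is.

The observed process $N^n$ has baseline $\mu(t)=\nu(t/n)\1_{[0,n]}(t)$ and is seen on $[0,n]$. This is the infill model of \cite{KCD} after their time change. We usually drop the superscript. Expectation for the stationary process with constant baseline $a$ is denoted by $\E^a$. Under it the mean intensity is $a/(1-\eta)$, and for bounded integrable $f$ the variance of \eqref{eq:rep} is $a\|f^\sharp\|_2^2/(1-\eta)$.

We write $y^{\otimes2}=yy\tr$ and order symmetric matrices as quadratic forms. The letter $K$ denotes a finite constant whose value may change.

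\section{Asymptotic Ergodicity}\label{sec:erg}

We let the baseline and kernel depend on $n$, which will make our later results uniform. Until Lemma~\ref{lm:erg} has been applied, $N^n$ is generated by measurable functions $\nu_n:[0,1]\to[0,\bar\nu]$ and $g_n\ge0$ with
\begin{equation}\label{eq:conv}
\|\nu_n-\nu\|_1\to0,\qquad\|g_n-g\|_1\to0,\qquad\|g_n\|_1\le\bar\eta<1 .
\end{equation}

\begin{theorem}\label{thm:erg}
Assume \eqref{eq:conv}. Let $p\ge1$, let $b:[0,1]\to\R^m$ be bounded and measurable, and let $f\in L^1\cap L^p(\R;\R^m)$. For every continuous $\psi$ with $|\psi(y)|\le K(1+|y|^p)$,
\[
\frac1n\int_0^n\psi\Big(b(t/n)+\int f(t-s)\dd N^n_s\Big)\dd t\ \longrightarrow\ \int_0^1\E^{\nu(x)}\psi\Big(b(x)+\int f(-s)\dd N_s\Big)\dd x\quad\text{in }L^1 .
\]
\end{theorem}

\begin{remark}
Taking for $b$ and $f$ the baselines, the kernels and their parameter derivatives gives the convergence in \cite[Theorem~3.2]{KCD}. That theorem needs $b$ Lipschitz, $\nu$ bounded below, $\psi$ differentiable with controlled gradient, and integrable powers of $f$ up to order $p+\epsilon$. Our integrability condition cannot be weakened. Indeed, for $\varphi\ge0$ we have $\E^aN(\varphi)\ge a\int\varphi$ and $\E^aN(\varphi)^p\ge a\int\varphi^p$.
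\end{remark}

We deduce the theorem from a statement about path functionals. Fix an $L^1$-compact set of kernels that contains the $g_n$ and has branching ratios at most $\bar\eta$. Let $\mathcal P$ be the set of laws of Hawkes processes on $\R$ with such a kernel and with baseline at most $\bar\nu$.

\begin{definition}
A measurable functional $\Phi(z,N)$, with $z$ in a compact metric space, is \emph{admissible} if it is uniformly integrable over $z$ and $\mathcal P$, and if $\Phi(z',N|_{[-T,T]})\to\Phi(z,N)$ in probability, uniformly over $\mathcal P$, as $z'\to z$ and $T\to\infty$. The value $T=\infty$ is allowed.
\end{definition}

\begin{lemma}\label{lm:erg}
Assume \eqref{eq:conv}. Let $\Phi$ be admissible, let $b_n\to b$ in measure on $[0,1]$, and let $[t]$ stand either for $t$ or for $L\lfloor t/L\rfloor$, with $L$ fixed. Then
\[
\frac1n\int_0^n\Phi\big(b_n(t/n),N^n([t]+\cdot)\big)\dd t\to\int_0^1\E^{\nu(x)}\Phi(b(x),N)\dd x\quad\text{in }L^1 .
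\]
Moreover, $\E^a\Phi(z,N)$ is continuous in $(z,a,g)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:erg}]
Write $f$ as a bounded function of bounded support plus a remainder that is small in $L^1\cap L^p$. Lemma~\ref{lm:mom}(i) then shows that $|\int f(-s)\dd N_s|^p$ is uniformly integrable over $\mathcal P$, and that the points outside $[-T,T]$ contribute uniformly little. Hence $\psi(z+\int f(-s)\dd N_s)$ is admissible, and Lemma~\ref{lm:erg} applies.
\end{proof}

From now on the kernel is parametric, and we use the following conditions.
\begin{enumerate}[label={[C\arabic*]}]
\item $\Theta\subset\R^d$ is compact and convex with non-empty interior. The kernel $g(t;\theta)\ge0$ is twice continuously differentiable in $\theta$, and $|\partial_\theta^jg(t;\theta)|\le\bar g(t)$ for $j=0,1,2$, where $\bar g$ is bounded and integrable. For all $\theta$, $0<\int g(t;\theta)\dd t<1$.
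\item The baseline is measurable and $\underline\nu\le\nu\le\bar\nu$, for given constants $0<\underline\nu<\bar\nu$.
\end{enumerate}

The parametric theory now needs no regularity of the baseline in time, and no separation of the parameters of $\nu$ and $g$.

\begin{corollary}\label{cor:mle}
Assume {\rm[C1]}. Let $\nu(x;\theta)$ satisfy {\rm[C2]} and be twice continuously differentiable in $\theta$ with bounded derivatives. Suppose that $\theta\mapsto(\nu(\cdot;\theta),g(\cdot;\theta))\in L^1\times L^1$ is injective, with linearly independent partial derivatives at the interior true value $\theta^*$. Then the MLE is consistent and root-$n$ asymptotically normal with covariance $\Gamma^{-1}$. Here $\Gamma=\int_0^1\E^{\nu(x;\theta^*)}[(\partial_\theta\lambda^x_{\theta^*})^{\otimes2}/\lambda^x_{\theta^*}]\dd x$ and $\lambda^x_\theta=\nu(x;\theta)+\int g(-s;\theta)\dd N_s$.
\end{corollary}

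\begin{proof}
We follow the scheme of \cite[Section~4]{KCD}. Substitute $\dd N=\dd M+\lambda\dd t$ in the normalised log-likelihood and in its Hessian. The martingale parts have variance $O(1/n)$ by Lemma~\ref{lm:mom}, and the other parts converge by Theorem~\ref{thm:erg}. The convergence is uniform in $\theta$. Indeed, the expected oscillation over small balls is uniformly small, by Lemma~\ref{lm:mom} and dominated convergence for the oscillations of $\partial^j_\theta\nu(x;\cdot)$ and $\partial^j_\theta g(t;\cdot)$.

The limiting log-likelihood ratio is
$-\int_0^1\E^{\nu(x;\theta^*)}[\lambda^x_\theta-\lambda^x_{\theta^*}-\lambda^x_{\theta^*}\log(\lambda^x_\theta/\lambda^x_{\theta^*})]\dd x$.
By the variance formula of Section~\ref{sec:setup}, $b+\int f(-s)\dd N_s$ vanishes almost surely only if $f=0$ and $b=0$. So the limit is negative for $\theta\ne\theta^*$, which gives consistency, and $\Gamma$ is positive definite. The normalised score is a martingale whose bracket tends to $\Gamma$ and which satisfies Lyapunov's condition. The martingale central limit theorem \cite[Theorem~II.5.1]{ABGK} and a Taylor expansion finish the proof.
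\end{proof}

\section{Semiparametric Inference}\label{sec:inf}

In this section $\theta$ parametrises the kernel alone and $\nu$ is an unknown function. We assume [C1], [C2] and the following identifiability condition throughout.
\begin{enumerate}[label={[C\arabic*]},start=3]
\item The map $\theta\mapsto g(\cdot;\theta)\in L^1$ is injective, and its partial derivatives are linearly independent at every $\theta$.
\end{enumerate}
A sequence of true values $(\theta_n,\nu_n)$ is called \emph{convergent} if it tends to some $(\theta^*,\nu^*)$ in $\Theta\times L^1$. Define
\[
\Xi^\theta(\mathrm{d}t)=\dd N_t-\Big(\int g(t-s;\theta)\dd N_s\Big)\dd t,\qquad U_t=\int\partial_\theta g(t-s;\theta)\dd N_s .
\]
At the true parameter the residual measure is $\Xi^\theta(\mathrm{d}t)=\dd M_t+\mu(t)\dd t$. Since $\mu$ is deterministic, the mean of a product of residuals over disjoint intervals is the product of their means. Multiplying many nearly centred residuals therefore makes the bias very small.

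\subsection{Consistency}

Let $f_1,f_2,\dots$ list the step functions on $(0,\infty)$ with bounded support, rational values and break points, and integral zero. Put
\[
\hat v_j=\frac1{1\vee N((0,n])}\int_0^n\Big(\int f_j(t-s)\dd N_s\Big)^2\dd t,\qquad v_j(\theta)=\|f_j^\sharp\|_2^2,
\]
where $\sharp$ refers to $g(\cdot;\theta)$. Let $\tilde\theta_n$ minimise $\sum_j2^{-j}(|\hat v_j-v_j(\theta)|\wedge1)$ over $\Theta$.

\begin{theorem}\label{thm:cons}
Along every convergent sequence, $\tilde\theta_n\to\theta^*$ in probability.
\end{theorem}

\begin{proof}
By Lemma~\ref{lm:erg} and Theorem~\ref{thm:erg}, the denominator and numerator of $\hat v_j$, divided by $n$, tend to $\int\nu^*/(1-\eta)$ and to $v_j(\theta^*)\int\nu^*/(1-\eta)$. Thus $\hat v_j\to v_j(\theta^*)$. As the $v_j$ are continuous and $\Theta$ is compact, it remains to show that they determine $\theta$.

In terms of Fourier transforms, $2\pi v_j=\int|\hat f_j|^2|1-\hat g|^{-2}$. The translates of the $f_j$ are dense in $L^2(\R)$, so the $v_j$ determine the even function $|1-\hat g|$. Now $-\log|1-\hat g|^2$ is the Fourier transform of $t\mapsto\sum_{i\ge1}g^{*i}(|t|)/i$. Hence $\sum_i\hat g^i/i=-\log(1-\hat g)$ is determined, and so is $\theta$ by [C3].
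\end{proof}

Continuity alone already gives almost the parametric rate.

\begin{theorem}\label{thm:rate}
There are constants $c,K_0>0$ with the following property. For any integers $k_n\to\infty$ with $k_n\le c\log n$, there is an estimator $\check\theta_n$ such that
\[
\PP\big(|\check\theta_n-\theta_n|>K_0^{k_n}n^{-1/2}\big)\to0
\]
along every convergent sequence that satisfies, for large $n$,
\begin{equation}\label{eq:osc}
|\nu_n(x)-\nu_n(y)|\le n^{-1/(2k_n)}\quad\text{whenever }|x-y|\le n^{-1/2}.
\end{equation}
In particular, for each $\epsilon>0$ one estimator has error $O_P(n^{-1/2+\epsilon})$ at every continuous baseline. On any equicontinuous class, a rate $n^{-1/2+o(1)}$ is attained uniformly.
\end{theorem}

\begin{proof}
A \emph{design} consists of numbers $0<\Delta<\tau$, $T>\Delta$ and $c_0>0$, and a bounded function $w:\R\to\R^d$ supported in $(\Delta,T)$. It is valid at $\theta$ if
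\begin{equation}\label{eq:design}
g*g\ge c_0\ \text{on }[\tau-\Delta,\tau+\Delta],\qquad
\sup_{0\le s\le\Delta}\Big\|\int w(t)(\partial_\theta g)^\sharp(t-s)\tr\dd t-I\Big\|\le\frac12 .
\end{equation}
The function $g*g$ is continuous in $(t,\theta)$ and is not identically zero. The components of $(\partial_\theta g)^\sharp$ are linearly independent and $L^1$-continuous in $\theta$. Choosing $w$ dual to these components, and then $\Delta$ small, gives a design valid in a neighbourhood of any given $\theta$. Fix finitely many designs that cover $\Theta$.

Write $k=k_n$ and $\delta=n^{-1/(2k)}$, so that $\delta\le e^{-1/(2c)}$. For each design, use blocks of length $L=k\tau+T$ starting at the multiples $\sigma$ of $L$ in $[\sqrt n/2,n-L]$. With $W=(\sigma-\sqrt n/2,\sigma]$ and $B_i=\sigma+i\tau+(0,\Delta]$, put
\[
\hat\Xi(\mathrm{d}t)=\Xi^\theta(\mathrm{d}t)-\Big(\frac{\Xi^\theta(W)}{|W|}-2\delta\Big)\dd t,\qquad
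Q_j(\theta)=\hat\Xi(B_1)\cdots\hat\Xi(B_j)\int w(t-\sigma-j\tau)\,\hat\Xi(\mathrm{d}t).
\]
Let $F_j(\theta)$ be the average of $Q_j(\theta)$ over the blocks, stacked over the designs. The shift by $2\delta$ makes the conditional means of the residuals non-negative, which prevents cancellation in the Jacobian of $F_j$.

\begin{lemma}\label{lm:rate}
There is $K_1\ge1$ such that the following holds for all small enough $c$. Under \eqref{eq:osc}, with probability tending to one, for all $1\le j\le k$ and $u\in\R^d$,
\[
|F_j(\theta_n)|\le(K_1\delta)^j,\qquad|\partial_\theta F_j(\theta_n)u|\ge K_1^{-j}|u|,\qquad\sup_\theta\|\partial^2_\theta F_j(\theta)\|\le K_1^j .
\]
\end{lemma}

Let $\check\theta_n$ minimise $\max_{j\le k}(K_1\delta)^{-j}|F_j(\theta)|$ over those $\theta\in\Theta$ with $|\theta-\tilde\theta_n|\le1/(4K_1^2)$. With probability tending to one, $\theta_n$ lies in this set and the bounds of the lemma hold. The minimum is then at most $1$, and by Taylor's formula the error $y=|\check\theta_n-\theta_n|$ satisfies
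\[
y\le2(K_1^2\delta)^j+K_1^{2j}y^2,\qquad1\le j\le k .
\]
Since $K_1^2y\le1/2$, the case $j=1$ gives $y\le4K_1^2\delta$. Take $c$ so small that $\delta\le1/(8K_1^6)$. If $j<k$ and $y\le4(K_1^2\delta)^j$, then $K_1^{2j+2}y\le1/2$, and so $y\le4(K_1^2\delta)^{j+1}$. By induction, $y\le4K_1^{2k}n^{-1/2}$.

For the first consequence, take $k_n=\lfloor\epsilon'\log n\rfloor$ with $\epsilon'$ small. The right side of \eqref{eq:osc} then has a positive limit. For the second, take $k_n=o(\log n)$ large enough for \eqref{eq:osc} to hold on the class, and use the Arzel\`a--Ascoli theorem.
\end{proof}

\subsection{Asymptotic Normality}

We first define the limiting information. Work under $\E^a$ with kernel $g(\cdot;\theta)$ and $a\in[\underline\nu,\bar\nu]$. For a bounded function $f$ of bounded support on $\Sigma_j=\{t_1<\dots<t_j<0\}$, define the pathwise integrals
\[
J_j(f)=\int_{\Sigma_j}f\dd M_{t_1}\cdots\dd M_{t_j},\qquad
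I_j(f)=\int_{\Sigma_j}f\,\frac{\dd M_{t_1}}{\lambda_{t_1}}\cdots\frac{\dd M_{t_j}}{\lambda_{t_j}} .
\]
For $j=0$ both equal the constant $f$. Let $\mathcal Y_k$ be the linear span of the $I_j(f)$ with $j<k$. For $k\ge1$ define symmetric matrices by
\begin{equation}\label{eq:gamma}
u\tr\dot\Gamma_k(a,\theta)u=\inf_{Y\in\mathcal Y_k}\E^a\frac{(u\tr U_0-Y)^2}{\lambda_0},\qquad
\Gamma_k(\theta,\nu)=\int_0^1\dot\Gamma_k(\nu(x),\theta)\dd x .
\end{equation}
For example, $\dot\Gamma_1=\E^a[U_0^{\otimes2}/\lambda_0]-\E^a[U_0/\lambda_0]^{\otimes2}/\E^a[1/\lambda_0]$.

\begin{proposition}\label{prop:gamma}
The matrix $\dot\Gamma_k(a,\theta)$ is continuous and positive definite, and
$\dot\Gamma_{k+1}\le\dot\Gamma_k\le K\eta^kI$ with $K$ independent of $k$. If $u\tr\partial_\theta g=g$, then $u\tr\dot\Gamma_2u<u\tr\dot\Gamma_1u$.
\end{proposition}

The last hypothesis holds for some $u$ whenever the branching ratio is a free parameter. Our smoothness condition is integrated in time, so it permits jumps.
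\begin{enumerate}[label={[C4]($k$)},leftmargin=*]
\item $\mathcal B$ is a set of baselines satisfying [C2] such that
\[
\sup_{\nu\in\mathcal B}\int_0^{1-\delta}|\nu(x+\delta)-\nu(x)|^{k+1}\dd x=o(\delta^{1/2}),\qquad\delta\to0 .
\]
\end{enumerate}
A bounded set of $\alpha$-H\"older baselines satisfies this as soon as $(2k+2)\alpha>1$.

\begin{definition}
A \emph{contrast} of order $k$ and length $L$ is a finite sum
\[
Q(\theta)=\sum_{p>k}\int_{0<t_1<\dots<t_p\le L}c_p(t_1,\dots,t_p)\,\Xi^\theta(\mathrm{d}t_1)\cdots\Xi^\theta(\mathrm{d}t_p),
\]
where each $c_p$ is bounded and symmetric on $(0,L]^p$, and $\int_0^Lc_p(t,t_2,\dots,t_p)\dd t\equiv0$.
\end{definition}

Each term equals $1/p!$ times the integral over all distinct $p$-tuples. Hence $Q$ is unchanged when a multiple of Lebesgue measure is added to $\Xi^\theta$. Adding to $Q$ its shift by $L$ gives a contrast of length $2L$, which we call its extension. Under $\E^a$ with true parameter $\theta$, put
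\[
\mathcal G(Q)=L^{-1}\E^a\big[-2u\tr\partial_\theta Q(\theta)-Q(\theta)^2\big].
\]

\begin{lemma}\label{lm:contrast}
Every contrast of order $k$ satisfies $\mathcal G(Q)\le u\tr\dot\Gamma_k(a,\theta)u$, and extension preserves $\mathcal G$. There are contrasts $Q^1,Q^2,\dots$ of order $k$, whose lengths are powers of two, such that $\sup_l\mathcal G(Q^l)=u\tr\dot\Gamma_k(a,\theta)u$ for all $(a,\theta,u)$.
\end{lemma}

Fix $m$ and extend $Q^1,\dots,Q^m$ to a common length $L$. Let $\mathbf Q(x,\theta)$ be the vector of products $\1_A(x)Q^l(\theta)$, where $l\le m$ and $A$ runs over the dyadic intervals of length $2^{-m}$ in $[0,1]$. Let $\mathbf Q_i(\theta)$ be this vector computed on the block $(iL,(i+1)L]\subset(0,n]$, with $x=iL/n$. Set
\begin{gather*}
G(\theta)=\frac1n\sum_i\mathbf Q_i(\theta),\qquad\hat D=\partial_\theta G(\tilde\theta_n),\qquad\hat\Omega=\frac1n\sum_i\mathbf Q_i(\tilde\theta_n)^{\otimes2},\\
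\hat\Gamma=\hat D\tr(\hat\Omega+4^{-m}I)^{-1}\hat D,\qquad\hat B=\hat\Gamma^{-1}\hat D\tr(\hat\Omega+4^{-m}I)^{-1}.
\end{gather*}
Starting from $\tilde\theta_n$, apply $n$ times the map $\theta\mapsto\theta-\hat BG(\theta)$ followed by projection onto $\Theta$. Call the result $\hat\theta_{n,m}$. If $\hat\Gamma$ is singular, put $\hat\theta_{n,m}=\tilde\theta_n$. This procedure never estimates the baseline.

\begin{theorem}\label{thm:an}
Let $\mathcal B$ satisfy {\rm[C4]($k$)} and let $\Theta_0$ be a compact subset of the interior of $\Theta$. If $m_n\to\infty$ slowly enough, then
\[
\sqrt n(\hat\theta_{n,m_n}-\theta)\overset{\mathcal D}{\to}\mathcal N\big(0,\Gamma_k(\theta,\nu)^{-1}\big),\qquad\hat\Gamma\overset{\PP}{\to}\Gamma_k(\theta,\nu),
\]
uniformly over $(\theta,\nu)\in\Theta_0\times\mathcal B$. The first convergence is in the bounded Lipschitz metric.
\end{theorem}

\begin{proof}
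Define $D=L^{-1}\int_0^1\E^{\nu(x)}\partial_\theta\mathbf Q(x,\theta)\dd x$ and $\Omega=L^{-1}\int_0^1\E^{\nu(x)}\mathbf Q(x,\theta)^{\otimes2}\dd x$. Form $\Gamma^{(m)}$ and $B$ from them in the same way as $\hat\Gamma$ and $\hat B$, and put $V^{(m)}=B\Omega B\tr$. By Lemmas~\ref{lm:erg} and~\ref{lm:adm}, $D$ and $\Omega$ are continuous in $(\theta,\nu)\in\Theta\times L^1$.

\emph{Step 1: fixed $m$.} Consider a convergent sequence with $\theta^*$ interior, with $\Gamma^{(m)}(\theta^*,\nu^*)$ invertible, and with
\begin{equation}\label{eq:bias}
\sup_{0<\delta\le L/n}\int_0^{1-\delta}|\nu_n(x+\delta)-\nu_n(x)|^{k+1}\dd x=o(n^{-1/2}).
\end{equation}
By the same lemmas, $\partial_\theta G(\theta^*)\to D$ and $n^{-1}\sum_i\mathbf Q_i(\theta^*)^{\otimes2}\to\Omega$. Both statistics are Lipschitz in $\theta$, with constants bounded in $L^1$ by [C1] and Lemma~\ref{lm:mom}. So the same limits hold uniformly on shrinking neighbourhoods of $\theta^*$. In particular $\hat\Gamma\to\Gamma^{(m)}$ and $\hat B\to B$.

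Substitute $\Xi^{\theta_n}(\mathrm{d}t)=\dd M_t+\mu(t)\dd t$ in the outermost integral of a contrast, and then in the inner ones. This shows that $\E[\mathbf Q_i(\theta_n)\mid\F_{iL}]$ is obtained by replacing $\Xi^{\theta_n}$ with $\mu(t)\dd t$. We may subtract from $\mu$ its block average. As every $p$ exceeds $k$, Jensen's inequality bounds the conditional mean by $K\iint|\mu(t)-\mu(s)|^{k+1}\dd s\dd t$, both integrals being over the block. By \eqref{eq:bias} these bounds sum to $o(\sqrt n)$. The centred $\mathbf Q_i(\theta_n)$ are martingale differences with bounded moments of all orders, and their normalised sum of squares tends to $\Omega$. The martingale central limit theorem \cite[Theorem~3.2]{HH80} gives $\sqrt nG(\theta_n)\to\mathcal N(0,\Omega)$.

Choose $\rho_n\to0$ with $\sqrt n\rho_n\to\infty$ and $\PP(|\tilde\theta_n-\theta_n|\le\rho_n)\to1$. Since $BD=I$, we have $I-\hat B\partial_\theta G=o_P(1)$ uniformly on the ball of radius $\rho_n$ about $\theta_n$. With probability tending to one, the iterated map therefore sends this ball into itself and contracts distances by $1/2$. Its fixed point solves $\hat BG=0$ and is within $2^{1-n}\rho_n$ of $\hat\theta_{n,m}$. Hence
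\begin{equation}\label{eq:fixedm}
\sqrt n(\hat\theta_{n,m}-\theta_n)=-B\sqrt nG(\theta_n)+o_P(1)\overset{\mathcal D}{\to}\mathcal N\big(0,V^{(m)}(\theta^*,\nu^*)\big).
\end{equation}

\emph{Step 2: the limit in $m$.} We have
\[
u\tr\Gamma^{(m)}u=\sup_v\big\{-2v\tr Du-v\tr\Omega v-4^{-m}|v|^2\big\}.
\]
The first two terms equal $\int_0^1\mathcal G(v\tr\mathbf Q(x,\cdot))\dd x$, where $\mathcal G$ is evaluated at $a=\nu(x)$. By Lemma~\ref{lm:contrast},
\begin{equation}\label{eq:cs}
-2v\tr Du-v\tr\Omega v\le u\tr\Gamma_ku .
\end{equation}
Representing the same combination at level $m+1$ doubles $|v|^2$, and so halves the penalty. Thus $\Gamma^{(m)}$ increases with $m$. Next, $\int_0^1\max_{l\le l_0}\mathcal G(Q^l)\dd x\to u\tr\Gamma_ku$ as $l_0\to\infty$, and the maximising index can be approximated in measure by dyadic step functions of $x$. Therefore $\Gamma^{(m)}\uparrow\Gamma_k$.

Clearly $V^{(m)}\le(\Gamma^{(m)})^{-1}$. Taking $v=-B\tr y$ and $u=\Gamma_k^{-1}y$ in \eqref{eq:cs} gives $V^{(m)}\ge\Gamma_k^{-1}$. So $V^{(m)}\to\Gamma_k^{-1}$.

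\emph{Step 3: uniformity.} The $L^1$-closure of $\mathcal B$ satisfies [C4]($k$) and is compact by the Kolmogorov--Riesz theorem. By Proposition~\ref{prop:gamma} and Dini's theorem, the limits in Step~2 are uniform. For each large $m$, compactness and Step~1 show that \eqref{eq:fixedm} and the convergence of $\hat\Gamma$ are uniform too. A diagonal argument gives $m_n$.
\end{proof}

\subsection{Optimality}

Fix $\theta^*$ in the interior of $\Theta$ and a Lipschitz baseline $\nu^*$ with values in $(\underline\nu,\bar\nu)$. Let $\ell\ge0$ be a bounded, continuous and symmetric loss with convex sublevel sets. For $0<\alpha<1$ put
\[
r_n(\rho)=\inf_{T_n}\ \sup_{|\theta-\theta^*|\le\rho,\ \|\nu-\nu^*\|_{C^\alpha}\le\rho}\E_{\theta,\nu}\,\ell\big(\sqrt n(T_n-\theta)\big),
\]
where $\|\cdot\|_{C^\alpha}$ is the H\"older norm and the infimum is over all estimators.

\begin{theorem}\label{thm:lam}
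Let $k$ be the least positive integer with $(2k+2)\alpha\ge1$. Then
\[
\lim_{\rho\downarrow0}\liminf_{n\to\infty}r_n(\rho)=\lim_{\rho\downarrow0}\limsup_{n\to\infty}r_n(\rho)=\E\,\ell(Z),\qquad Z\sim\mathcal N\big(0,\Gamma_k(\theta^*,\nu^*)^{-1}\big).
\]
\end{theorem}

\begin{theorem}\label{thm:iff}
Let $\omega\not\equiv0$ be a concave modulus of continuity. Let $\mathcal B_\omega$ consist of the baselines satisfying {\rm[C2]} and $|\nu(x)-\nu(y)|\le\omega(|x-y|)$, and let $\Theta_0$ be a closed ball of positive radius in the interior of $\Theta$. There are estimators $T_n$ with
\[
\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{\Theta_0\times\mathcal B_\omega}\PP_{\theta,\nu}\big(\sqrt n|T_n-\theta|>A\big)=0
\]
if and only if $\omega(\delta)=O(\delta^\alpha)$ as $\delta\to0$, for some $\alpha>0$.
\end{theorem}

Both lower bounds come from randomising the baseline on the time scale of the kernel.

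\begin{lemma}\label{lm:lan}
Let $k\ge1$, $\epsilon>0$ and $\varepsilon_n=n^{-1/(2k)}\log n$. There are a matrix $\Gamma'$ with $\Gamma_k(\theta^*,\nu^*)\le\Gamma'\le\Gamma_k(\theta^*,\nu^*)+\epsilon I$ and, for each $u\in\R^d$ and large $n$, a finitely supported prior on baselines $\nu^*+h$, with the following properties.
\begin{enumerate}[label={\rm(\roman*)}]
\item On the support of the prior, $\|h\|_\infty\le K_u\varepsilon_n$ and
\[
|h(x)-h(y)|\le K_u\big\{n^{-1/2}|x-y|+\1_{\{k\ge2\}}\varepsilon_n\min(1,n|x-y|)\big\}.
\]
\item Let $\PP^u_n$ be the law of the data under this prior and the parameter $\theta^*+u/\sqrt n$. Under $\PP_n^0$,
\[
\log\frac{\mathrm{d}\PP_n^u}{\mathrm{d}\PP_n^0}=u\tr Z_n-\tfrac12u\tr\Gamma'u+o_P(1),\qquad Z_n\overset{\mathcal D}{\to}\mathcal N(0,\Gamma').
\]
\end{enumerate}
\end{lemma}

Given (ii), the H\'ajek--Le Cam theorem \cite[Theorem~3.11.5]{VW96} states that all estimators satisfy
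\begin{equation}\label{eq:hl}
\sup_{\mathcal U\text{ finite}}\ \liminf_{n\to\infty}\ \max_{u\in\mathcal U}\E^u_n\,\ell\big(\sqrt n(T_n-\theta^*)-u\big)\ge\int\ell\dd\mathcal N(0,\Gamma'^{-1}).
\end{equation}
Also, a risk under $\PP^u_n$ is at most the largest risk over the support of the prior.

\begin{proof}[Proof of Theorem~\ref{thm:lam}]
If $k\ge2$, then $\alpha<1/(2k)$, so $\varepsilon_nn^\alpha\to0$. For every $k$, Lemma~\ref{lm:lan}(i) thus gives $\|h\|_{C^\alpha}\to0$. The lower bound follows from \eqref{eq:hl} on letting $\epsilon\to0$.

If $\|\nu_n-\nu^*\|_{C^\alpha}\to0$, the left side of \eqref{eq:bias} is $o(n^{-(k+1)\alpha})=o(n^{-1/2})$. So for large $m$, \eqref{eq:fixedm} holds along all sequences and subsequences in shrinking neighbourhoods. Hence $\lim_\rho\limsup_nr_n(\rho)\le\int\ell\dd\mathcal N(0,V^{(m)})$. Now let $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
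Sufficiency follows from Theorem~\ref{thm:an}. Conversely, suppose that $\omega$ is not $O(\delta^\alpha)$ for any $\alpha>0$. Take $\nu^*$ constant and let $\theta^*$ be the centre of $\Theta_0$. For each $k$ we have $\varepsilon_n=o(\omega(1/n))$ along a subsequence. Concavity gives $\omega(\delta)\ge\delta\omega(1)$ and $\omega(\delta)\ge\omega(1/n)\min(1,n\delta)$ for $\delta\le1$. Along the subsequence, the priors are therefore eventually supported in $\mathcal B_\omega$. Apply \eqref{eq:hl} with $\ell(y)=\min\{1,(|y|-A)_+\}$, then let $\epsilon\to0$ and $k\to\infty$. Since $\Gamma_k\to0$, the upper limit in the theorem equals $1$ for every $A$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Non-exponential kernels}
Let $g=\eta\tilde g$, where $\tilde g$ has shape $\kappa$ and scale $\beta$, and let $(\eta,\kappa,\beta)$ range over a compact box in $(0,1)\times(0,\infty)^2$. For the generalised Pareto density $\beta^{-1}(1+\kappa t/\beta)^{-1-1/\kappa}$, condition [C1] holds with $\bar g(t)=K(1+t)^{-1-1/\kappa_{\max}}\log^2(2+t)$. Every positive shape is allowed, including those with infinite mean. For the Gamma and Weibull densities, [C1] holds when $\kappa_{\min}>1$.

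These parametrisations are injective. In the three cases, the partial derivatives of $\log g$ span the same spaces as
\[
\{1,\ (\beta+\kappa t)^{-1},\ \log(\beta+\kappa t)\},\qquad\{1,\ t,\ \log t\},\qquad\{1,\ t^\kappa,\ (1-(t/\beta)^\kappa)\log t\}.
\]
Each triple is linearly independent, so [C3] holds. All three models simulated in \cite{KCD} are therefore covered.

\subsection{Rough baselines}
Baselines of uniformly bounded variation satisfy [C4](1), because the integral there is $O(\delta)$. This includes baselines with unknown change points. So do bounded sets of $\alpha$-H\"older baselines with $\alpha>1/4$.

In these cases the absence of a baseline model costs no more than a flexible parametric model would. To see this, give the baseline a separate parameter $\vartheta$. The information for $\theta$ in Corollary~\ref{cor:mle} is then $\min_z\int_0^1\E^{\nu(x)}[(u\tr U_0-z\tr\partial_\vartheta\nu(x))^2/\lambda_0]\dd x$ in the direction $u$. This tends to $u\tr\Gamma_1u$ as the span of $\partial_\vartheta\nu$ becomes dense in $L^2$, as happens for splines with more and more knots.

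Rougher baselines increase the variance but leave the rate unchanged. The optimal covariance is $\Gamma_2^{-1}$ for $1/6\le\alpha<1/4$, then $\Gamma_3^{-1}$ for $1/8\le\alpha<1/6$, and so on. For the kernels above, Proposition~\ref{prop:gamma} shows that $1/4$ is the exact threshold for the usual semiparametric bound. It also shows that the optimal variance grows at least like $\eta^{-1/(2\alpha)}$ as $\alpha\to0$.

\section{Conclusion}\label{sec:con}

Neither a parametric form nor Lipschitz continuity of the baseline is needed for inference on the excitation kernel. Measurability gives consistency, continuity gives every rate exponent below $1/2$, and a H\"older modulus is exactly what the uniform root-$n$ rate requires.

Some questions remain open. The inequality $\Gamma_{k+1}\le\Gamma_k$ is not an equality for infinitely many $k$, but we have not proved this for every $k$. We do not claim that the factor $K_0^{k_n}$ in Theorem~\ref{thm:rate} is optimal. The sequence $m_n$ in Theorem~\ref{thm:an} is not explicit, although by \eqref{eq:fixedm} any large fixed $m$ gives an asymptotically normal estimator with nearly optimal covariance. The multivariate and nonlinear models of \cite{DGL} are not treated here.

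\appendix
\section{Preparation of proofs}\label{app:A}

\begin{lemma}\label{lm:mom}
Suppose $\mu\le\bar\nu$ and $\eta\le\bar\eta<1$, and let $\varphi\ge0$. The following hold with constants depending only on $\bar\nu$, $\bar\eta$ and $p\ge1$.
\begin{enumerate}[label={\rm(\roman*)}]
\item $\|N(\varphi)\|_p\le K(\|\varphi\|_1+\|\varphi\|_p)$.
\item There is $r_0>0$ such that, if $\varphi\le r_0$, then
$\log\E e^{N(\varphi)}=\int\mu(t)\E[e^{C_t(\varphi)}-1]\dd t\le K\|\varphi\|_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The cluster size $|C|$ is dominated by the total progeny of a Galton--Watson tree with Poisson$(\bar\eta)$ offspring, which has an exponential moment. The equality in (ii) is the Laplace functional of the Poisson process of clusters. Realise the $C_t$ as shifts of one cluster. The bound then follows from $e^{C_t(\varphi)}-1\le C_t(\varphi)e^{r_0|C|}$ and $\int C_t(\varphi)\dd t=|C|\|\varphi\|_1$.

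For (i), by monotone convergence we may take $\varphi$ bounded and integrable, so that all moments are finite by (ii). Minkowski's inequality gives $\int C_t(\varphi)^p\dd t\le|C|^p\|\varphi\|_p^p$. By Mecke's formula \cite[Theorem~4.1]{LP17}, with $C_t$ independent of $N$,
\[
\E N(\varphi)^p=\int\mu(t)\E\big[C_t(\varphi)(N(\varphi)+C_t(\varphi))^{p-1}\big]\dd t\le K\big(\|\varphi\|_1\|N(\varphi)\|_p^{p-1}+\|\varphi\|_p^p\big).
\]
This implies (i).
\end{proof}

\begin{lemma}\label{lm:adm}
Assume {\rm[C1]}, and let $\mathcal P$ be formed with the kernels $g(\cdot;\theta)$. Regard $\lambda_t=a+\int g(t-s;\theta)\dd N_s$ and $\dd M/\lambda=\dd N/\lambda-\dd t$ as functions of $N$ and of $z=(a,\theta)\in[\underline\nu,\bar\nu]\times\Theta$. Then polynomials in contrasts, their first derivatives, $U_t$, $1/\lambda_t$ and shifts of the $I_j(f)$ are admissible. So are their integrals over bounded intervals of $t$, if the functions $f$ involved are uniformly bounded and have a common bounded support.
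\end{lemma}

\begin{proof}
All moments are bounded by Lemma~\ref{lm:mom}. Replace $z$ by $z'\to z$ and delete the points outside $[-T,T]$. This changes $\lambda_t$ and $U_t$ by $o(1)$ in every $L^p$, uniformly over $\mathcal P$ and bounded $t$. Integrate the changes against $\dd t$ and $\dd N$, using that the true intensity is bounded in $L^2$. It follows that the measures $\Xi^\theta$, $U_t\dd t$ and $\dd N/\lambda-\dd t$ change by $o_P(1)$ in total variation on bounded intervals. Iterated integrals of bounded functions are continuous in total variation.
\end{proof}

For the next lemma, work under $\E^a$ and [C1]. Let $\mathcal H$ be the Hilbert space of functions of $N|_{(-\infty,0)}$ with inner product $\langle H,H'\rangle=\E^a[\lambda_0HH']$. Let $\mathcal V_k$ be the closed span of the $J_j(f)$ with $j\ge k$.

\begin{lemma}\label{lm:chaos}
\begin{enumerate}[label={\rm(\roman*)}]
\item $\E^a[J_j(f)I_i(f')]=\1_{\{i=j\}}\int ff'$ and $\E^aI_j(f)^2\le a^{-j}\|f\|_2^2$.
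\item $\|J_j(f)\|_{\mathcal H}\le K_j\|f\|_2$.
\item $\mathcal V_0=\mathcal H$.
\item $\mathcal V_k$ is the orthogonal complement of $\{Y/\lambda_0:Y\in\mathcal Y_k\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The predictable covariation of $M$ and $\int\dd M/\lambda$ is $\dd t$, and the predictable variation of the latter is $\dd t/\lambda_t\le\dd t/a$. Apply this to the outermost integrals and use induction.

For (ii) and (iii) we need an exponential identity. Put $\|\varphi\|_*=\max(\|\varphi\|_1,\|\varphi\|_\infty)$ for functions on $(-\infty,0)$. The operator $\mathcal K\kappa(s)=\int_s^0g(t-s)\kappa(t)\dd t$ has norm at most $\eta$ for $\|\cdot\|_*$. Suppose $\|\varphi\|_*\le r_1$ with $r_1$ small. Then $\kappa\mapsto e^{\varphi+\mathcal K\kappa}-1$ is a contraction of the ball of radius $2r_1/(1-\eta)<1$. Its fixed point satisfies
\[
e^{N(\varphi)}=e^{a\int\kappa}\mathcal E_0,\qquad
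\mathcal E_t=\exp\Big(\int_{-\infty}^t\log(1+\kappa)\dd N-\int_{-\infty}^t\kappa\lambda\dd s\Big).
\]
For small $r_1$, the variable $\exp\int|\kappa|(\dd N+\lambda\dd s)$ lies in $L^4$ by Lemma~\ref{lm:mom}(ii). It dominates $\sup_t\mathcal E_t$, so $\mathcal E$ is a martingale, with $\dd\mathcal E=\mathcal E_-\kappa\dd M$.

(ii) Write $J_j(f)=X_0$, where $X_t=\int_{-\infty}^tH_s\dd M_s$ and $H_s=J_{j-1}(f(\cdot,s))$. Integration by parts gives
\[
\E^a[\mathcal E_tX_t^2]=\int_{-\infty}^t\E^a\big[\mathcal E_s\lambda_s\{(1+\kappa(s))H_s^2+2\kappa(s)X_sH_s\}\big]\dd s .
\]
Use $2|\kappa|\lambda|XH|\le|\kappa|X^2+\lambda^2H^2$, Gronwall's inequality and the martingale property. This yields
\[
\E^a\big[e^{N(\varphi)}J_j(f)^2\big]\le e\int_{-\infty}^0\E^a\big[e^{N(\varphi)}(2\lambda_s+\lambda_s^2)J_{j-1}(f(\cdot,s))^2\big]\dd s .
\]
With $r=r_1/((j+1)\|g\|_*)$ we have $2\lambda_s+\lambda_s^2\le K\exp N(rg(s-\cdot))$. This factor can be absorbed into $\varphi$, increasing its norm by at most $r_1/(j+1)$. Absorb the weight $\lambda_0$ in this way, and then apply the inequality $j$ times. The norm never exceeds $r_1$, and Lemma~\ref{lm:mom}(ii) bounds the final expectation.

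(iii) Let $\kappa_T=\kappa\1_{[-T,0)}$. The stochastic exponential of $\int\kappa_T\dd M$ equals the series $\sum_jJ_j(\kappa_T^{\otimes j})$, and it tends to $\mathcal E_0$ as $T\to\infty$. All partial sums are dominated by the $L^4$ variable above. Hence $e^{N(\varphi)}\in\mathcal V_0$ whenever $\|\varphi\|_*\le r_1$. Suppose $H\perp\mathcal V_0$. Under the finite signed measure $\lambda_0H\dd\PP$, every finite vector of counts in bounded subsets of $(-\infty,0)$ then has a Laplace transform that vanishes near the origin. So this measure is zero, and $H=0$.

(iv) The two spaces are orthogonal by (i). Let $H$ be orthogonal to every $Y/\lambda_0$. By (iii), choose finite sums $H^m=\sum_jJ_j(f^m_j)$ tending to $H$. For $j<k$, (i) gives
\[
\|f_j^m\|_2^2=\langle H^m-H,I_j(f_j^m)/\lambda_0\rangle\le K\|H^m-H\|_{\mathcal H}\|f_j^m\|_2 .
\]
By (ii), the terms of $H^m$ with $j<k$ tend to zero. Therefore $H\in\mathcal V_k$.
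\end{proof}

Let $S=u\tr U_0/\lambda_0$, and let $\Pi_k$ be the orthogonal projection onto $\mathcal V_k$. By \eqref{eq:gamma} and (iv),
\begin{equation}\label{eq:dual}
u\tr\dot\Gamma_ku=\|\Pi_kS\|_{\mathcal H}^2=\sup_{H\in\mathcal V_k}\big\{2\langle H,S\rangle-\|H\|^2_{\mathcal H}\big\}.
\end{equation}

\section{Technical lemmas and proofs of main results}\label{app:B}

\subsection*{Proof of Lemma~\ref{lm:erg}}
Consider the seminorm $\sup_{\mathcal P}\E|\cdot|$, which is shift invariant. By admissibility, $z\mapsto\Phi(z,\cdot)$ is continuous for it. Each $\Phi(z,\cdot)$ is also a limit of bounded local functionals, namely the truncations of $\Phi(z,N|_{[-T,T]})$. By compactness we may therefore replace $\Phi(b_n(x),\cdot)$ and $\Phi(b(x),\cdot)$, with arbitrarily small error, by one step function of $x$ whose values are bounded local functionals. It suffices to treat $\1_{(x_0,x_1)}(x)\Phi(N)$, where $\Phi$ is bounded and depends only on $N|_{[-T,T]}$.

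Construct two Hawkes processes by thinning the same planar Poisson process \cite{BM96}. Then $|N-N'|$ has mean density $q(t)=\E|\lambda_t-\lambda'_t|$, and
\[
q\le|\mu-\mu'|+|g-g'|*\E\lambda'+g*q .
\]
For stationary processes this gives $q\le K(|a-a'|+\|g-g'\|_1)$, which proves the continuity claim. For baselines on $[0,n]$ it gives $\int q\le Kn(\|\nu-\nu'\|_1+\|g-g'\|_1)$. A point of $|N-N'|$ affects the integrand of the lemma only on a set of times of bounded length. So we may assume that $g_n=g$ and that $\nu_n=\nu$ is a step function. After subdividing, we may also assume that $\nu=a$ on $(x_0,x_1)$.

Now couple $N^n$ with the stationary process by sharing the clusters founded in $(nx_0,nx_1)$. On this interval the two processes differ only through descendants of earlier immigrants. The expected number of these is at most $2\bar\nu\int_0^n\int_t^\infty R(s)\dd s\dd t=o(n)$. The stationary process is a shift-covariant function of an independently marked homogeneous Poisson process, so it is mixing. The mean ergodic theorem, for continuous shifts or for shifts by $L$, completes the proof.\qed

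\subsection*{Proof of Lemma~\ref{lm:rate}}
The constants below do not depend on $j$, on $n$, or on $c$ once $c$ is small. We take $n$ large, so that $k\ge4$ and $L\le\sqrt n/2$.

\emph{Fluctuations.} Fix a design and $j\le k$. Each of the $j+1$ factors of $Q_j$, and each of its first two $\theta$-derivatives, has components of the form $b+N(f)$ with $|b|\le1$ and $|f|\le\varphi_{\sigma,i}$. Using $\bar g$, we can choose the $\varphi_{\sigma,i}$ independent of $\theta$, in such a way that $\varphi_\sigma=\sum_i\varphi_{\sigma,i}$ satisfies
\[
\|\varphi_\sigma\|_1\le Kj,\qquad\sum_\sigma\varphi_\sigma\le K .
\]
For the second bound, note that the blocks are disjoint. Each window $W$ enters with weight at most $KL/\sqrt n$, and each time belongs to at most $\sqrt n/L$ windows.

The components of $Q_j$ and of its first two derivatives are sums of at most $(j+1)^2$ products of such factors. Each product is dominated by $P_\sigma=\prod_i(1+N(\varphi_{\sigma,i}))$. Fix $0<r\le1$ with $2r\sum_\sigma\varphi_\sigma\le r_0$. Then $P_\sigma\le r^{-j-1}e^{rN(\varphi_\sigma)}$, so $\|P_\sigma\|_2\le K^j$ by Lemma~\ref{lm:mom}(ii). Adding a cluster $C_t$ changes any of the products, and also $P_\sigma$, by at most
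\[
P_\sigma\Big(\prod_i(1+C_t(\varphi_{\sigma,i}))-1\Big)\le r^{-j-1}P_\sigma\big(e^{rC_t(\varphi_\sigma)}-1\big).
\]
The Poincar\'e inequality \cite[Theorem~18.7]{LP17} states that $\operatorname{Var}\Phi(N)\le\int\mu(t)\E[(\Phi(N+C_t)-\Phi(N))^2]\dd t$. Apply it to a sum over blocks, with Minkowski's inequality conditionally on $C_t$. The variance of the sum is at most
\[
K^j\int\mu(t)\,\E\Big[\exp\Big(2r\sum_\sigma C_t(\varphi_\sigma)\Big)-1\Big]\dd t\le K^jn .
\]
Hence the block averages of $Q_j(\theta_n)$, $\partial_\theta Q_j(\theta_n)$ and $P_\sigma$ have variances at most $K_2^{2j}k^2/n$, for some $K_2$. Recall that $1/n=\delta^{2k}$ and $\delta\le1/2$. By Chebyshev's inequality, outside an event of probability $O(k^34^{-k})$, all these averages are within $(2K_2\delta)^j$ of their means for all $j\le k$. This proves the third bound. It also reduces the first two to bounds on expectations.

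\emph{The mean.} Fix a block, write $\E_\sigma=\E[\,\cdot\mid\F_\sigma]$, and let $\mathcal A=\{|M(W)|\le\delta|W|\}$. By Burkholder's inequality, $\E M(W)^8\le K\E N(W)^4\le Kn^2$. As $\delta\ge n^{-1/8}$, we get $\PP(\mathcal A^c)\le K/n$. By the Cauchy--Schwarz inequality, $\mathcal A^c$ contributes at most $K^jn^{-1/2}\le(K\delta)^j$ to either expectation.

On $\mathcal A$, condition \eqref{eq:osc} shows that $\hat\Xi-M$ has an $\F_\sigma$-measurable density with values in $[0,4\delta]$ on the block. Thus $\hat\Xi(B_i)=M(B_i)+m_i$ with $0\le m_i\le K\delta$. The last factor of $Q_j$ is a martingale increment plus a vector $m'$ with $|m'|\le K\delta$. So $\E_\sigma Q_j=m_1\cdots m_jm'$, and the first bound follows.

\emph{The Jacobian.} Use a design valid at $\theta_n$ and continue to work on $\mathcal A$. We have $\partial_\theta\hat\Xi(\mathrm{d}t)=-\hat U_t\dd t$, where $\hat U_t$ is $U_t$ minus its average over $W$. Put $H_i=\hat\Xi(B_1)\cdots\hat\Xi(B_i)$, $H_0=1$, and $A_i(t)=\E_\sigma[H_i\lambda_t]$. For $t$ beyond $B_i$, \eqref{eq:rep} gives
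\begin{align}
A_i(t)&=m_iA_{i-1}(t)+\int_{B_i}R(t-s)A_{i-1}(s)\dd s,\notag\\
\E_\sigma[H_i\hat U_t]&=m_i\E_\sigma[H_{i-1}\hat U_t]+\int_{B_i}(\partial_\theta g)^\sharp(t-s)A_{i-1}(s)\dd s.\label{eq:rec}
\end{align}
Since $A_0\ge\underline\nu$ and $m_i\ge0$, all these $A_i(t)$ are non-negative. Let $\beta_i=\int_{B_i}A_{i-1}$ and $b_0=\Delta\min(c_0,\underline\nu)$. By \eqref{eq:design} and $R\ge g*g$, we have $\beta_1\ge b_0$ and $\beta_{i+1}\ge b_0\beta_i$. The product rule gives
\[
-\E_\sigma\partial_\theta Q_j=\int w(t-\sigma-j\tau)\E_\sigma[H_j\hat U_t]\tr\dd t+\sum_{i=1}^jm'\,m_{i+1}\cdots m_j\int_{B_i}\E_\sigma[H_{i-1}\hat U_t]\tr\dd t .
\]
Expand every expectation by \eqref{eq:rec}. Three kinds of terms arise.
\begin{itemize}
\item One term involves $A_{j-1}$. By \eqref{eq:design} it is within $\beta_j/2$ of $\beta_jI$.
\item For each $1\le l<j$, there are $j-l+1$ terms involving $A_{l-1}$. Each is at most $(K\delta)^{j-l}\beta_l\le(K\delta/b_0)^{j-l}\beta_j$. For small $\delta$, their total over $l$ is at most $\beta_j/4$.
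\item The other $j+1$ terms contain $\E_\sigma\hat U_t$ and $j$ factors of size at most $K\delta$. Their expected total is at most $(K\delta)^j$.
\end{itemize}
Take expectations and average over the blocks. Since $\E[\beta_j\1_{\mathcal A}]\ge b_0^j/2$, the mean Jacobian has least singular value at least $b_0^j/8-(K\delta)^j$. Including the fluctuations, we obtain the lower bound $b_0^j/16$ for small $\delta$.\qed

\subsection*{Proof of Lemma~\ref{lm:contrast}}
Replace $\Xi^\theta$ by $\Xi^\theta-a\dd t$, which does not change $Q$. At the true parameter we then have $Q=\int_0^LH_t\dd M_t$, where $H_t$, shifted to the origin, lies in $\mathcal V_k$. In particular the two halves of an extension are uncorrelated, so extension preserves $\mathcal G$.

Differentiating $Q$ replaces one integrator by $-U_t\dd t$. Unless this is the outermost integrator, the resulting term has mean zero. Therefore
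\[
\mathcal G(Q)=\frac1L\int_0^L\big\{2\langle H_t,S\rangle-\|H_t\|_{\mathcal H}^2\big\}\dd t,
\]
and \eqref{eq:dual} gives the upper bound.

Conversely, take a finite sum $H=\sum_{j\ge k}J_j(f_j)$ close to $\Pi_kS$, with $f_j$ supported in $[-T,0)^j$. Let $c_{j+1}$ be the symmetric function on $(0,L]^{j+1}$ that equals $f_j(t_1-t,\dots,t_j-t)$ when $t_1<\dots<t_j<t$. The corresponding integrand $H_t$ is the shift of $H$ for $t>T$, and it is bounded in $\mathcal H$ for $t\le T$.

These functions must still be centred. Let $\mathsf A_i$ average over the $i$th variable. Since $c_{j+1}$ vanishes unless all its arguments are within $T$ of each other, and $j\ge1$, the function $\mathsf A_ic_{j+1}$ is $O(1/L)$ and is supported on a set of measure $O(L^2)$. The $\mathsf A_i$ are commuting orthogonal projections. Hence $\prod_i(1-\mathsf A_i)c_{j+1}$ is bounded, symmetric and centred, and it differs from $c_{j+1}$ by $O(1)$ in $L^2$. By Lemma~\ref{lm:chaos}(ii), the resulting contrast has $\mathcal G\to2\langle H,S\rangle-\|H\|^2_{\mathcal H}$ as $L\to\infty$.

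Finally, Lemma~\ref{lm:chaos}(ii) shows that $\mathcal G$ is continuous in each $c_p$ for the $L^2$ norm. For each $p$ and each length that is a power of two, choose a countable $L^2$-dense set of allowed functions $c_p$. Enumerating the resulting finite sums gives the $Q^l$.\qed

\subsection*{Proof of Proposition~\ref{prop:gamma}}
By Lemmas~\ref{lm:erg} and~\ref{lm:adm}, \eqref{eq:gamma} expresses $u\tr\dot\Gamma_ku$ as an infimum of continuous functions of $(a,\theta)$. Lemma~\ref{lm:contrast} expresses it as a supremum of such functions. So it is continuous. Monotonicity in $k$ is clear.

\emph{Positivity.} Let $\gamma=u\tr\partial_\theta g$ with $u\ne0$. Apply \eqref{eq:rep} to $u\tr U_0$, and then successively to $\lambda_{t_k},\dots,\lambda_{t_2}$. This gives
\[
\langle S,J_k(f)\rangle=\frac a{1-\eta}\int_{\Sigma_k}f(t_1,\dots,t_k)\,\gamma^\sharp(-t_k)\prod_{i<k}R(t_{i+1}-t_i)\dd t_1\cdots\dd t_k .
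\]
We have $\gamma^\sharp\ne0$ by [C3], and $R\ne0$ because $\eta>0$. So the right side is non-zero for some $f$, and $\Pi_kS\ne0$.

\emph{Decay.} We use the ancestry probabilities of stochastic declustering \cite{ZOV}. Define $\pi^0_t=1$ and $\pi^{j+1}_t=\lambda_t^{-1}\int g(t-s)\pi_s^j\dd N_s$. These processes are predictable, take values in $[0,1]$, and satisfy $\E^a[\lambda_0\pi_0^j]=\eta^ja/(1-\eta)$. Since $\pi^0_t-\pi^1_t=a/\lambda_t$, telescoping gives
\[
u\tr U_0-\int\gamma(-t)\pi_t^{k-1}\dd N_t=\sum_{j=1}^{k-1}a\int_{\Sigma_j}\gamma(-t_j)\prod_{i<j}g(t_{i+1}-t_i)\,\frac{\dd N_{t_1}}{\lambda_{t_1}}\cdots\frac{\dd N_{t_j}}{\lambda_{t_j}} .
\]
When restricted to $[-T,0)^j$, each integral on the right lies in $\mathcal Y_k$, because $\dd N/\lambda=\dd M/\lambda+\dd t$. The restrictions converge in $L^2$ as $T\to\infty$, being dominated by $\int|\gamma(-t)|\dd N_t$. Hence $u\tr\dot\Gamma_ku\le a^{-1}\|\int\gamma(-t)\pi^{k-1}_t\dd N_t\|_2^2$.

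Put $b_j=\|\lambda_0\pi^j_0\|_2$. Splitting $\dd N=\dd M+\lambda\dd t$ gives
\[
\Big\|\int f(-t)\pi_t^j\dd N_t\Big\|_2\le K\|f\|_2\,\eta^{j/2}+\|f\|_1b_j .
\]
With $f=g$ this reads $b_{j+1}\le K\eta^{j/2}+\eta b_j$, so $b_j\le K\eta^{j/2}$. Taking $f=\gamma$ then gives $\dot\Gamma_k\le K\eta^kI$.

\emph{Strict inequality.} If $\gamma=g$, then $S=1-a/\lambda_0$ and $\Pi_1S=1-c_1/\lambda_0$, where $c_1=1/\E^a[1/\lambda_0]$. It suffices to find $f$ for which $\langle\Pi_1S,I_1(f)/\lambda_0\rangle=-c_1\E^a[I_1(f)/\lambda_0]$ is non-zero. Take $f=\1_{[-T,0)}$ with $\int_0^Tg>0$. By the likelihood ratio formula, $\E^a[I_1(f)/\lambda_0]$ is the derivative at $y=0$ of the mean of $(a+\int g(-s)\dd N_s)^{-1}$ under the baseline $a+yf$. For $y>0$ this baseline adds independent clusters at rate $yf$. So the derivative is at most $\int_{-T}^0\E^a[(\lambda_0+g(-t))^{-1}-\lambda_0^{-1}]\dd t<0$.\qed

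\subsection*{Proof of Lemma~\ref{lm:lan}}
\emph{Step 1: nearly least favourable directions.} For a function $h$ on $(0,L)$, let $\Lambda_{j,t}(h)$ be the iterated integral of $h^{\otimes j}$ against $\dd N/\lambda-\dd s$ over $0<t_1<\dots<t_j<t$. We choose a length $L$, a smooth function $w:[0,1]\to\R^d$, and finitely many triples $(h_r,j_r,b_r)$. Here $h_r\in C_c^\infty(0,L)$, $2\le j_r\le k$, and $b_r:[0,1]\to\R^d$ is a step function. Put
\begin{gather*}
Y_t(x)=w(x)+\sum_rb_r(x)h_r(t)\Lambda_{j_r-1,t}(h_r),\\
\Gamma'=\int_0^1\frac1L\int_0^L\E^{\nu^*(x)}\frac{(U_t-Y_t(x))^{\otimes2}}{\lambda_t}\dd t\dd x .
\end{gather*}
Any such choice has $\Gamma'\ge\Gamma_k$ by \eqref{eq:gamma}. It remains to make the trace of $\Gamma'-\Gamma_k$ less than $\epsilon$.

By continuity, $[0,1]$ splits into finitely many intervals, on each of which one vector $w+\sum_{1\le j<k}I_j(f_j)$, with fixed $w$ and $f_j$, nearly attains the infimum in \eqref{eq:gamma} for every coordinate. Use the functions $f_j(t_1-t,\dots,t_j-t)$ on the simplex $0<t_1<\dots<t_j<t<L$. They reproduce the shift of this vector except on an initial interval of fixed length, which costs $O(1/L)$. By polarisation, the span of the $h^{\otimes(j+1)}$ with $h\in C_c^\infty(0,L)$ is dense in $L^2$ of the simplex. By Lemma~\ref{lm:chaos}(i), replacing our functions by such combinations costs arbitrarily little. So does smoothing $w$. For $k=1$ there are no triples, and the priors below are point masses.

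\emph{Step 2: the priors.} By the Vandermonde determinant, there are weights $q_j(z)$, $z=0,\dots,k$, with $\sum_zz^iq_j(z)=\1_{\{i=j\}}$ for $0\le i\le k$. Independently for each block $(iL,(i+1)L]$, draw a pair $(r,z)$ with probability
\[
p_0-n^{-1/2}\varepsilon_n^{-j_r}\,u\tr b_r(iL/n)\,q_{j_r}(z),
\]
where $p_0$ is the uniform probability. These numbers sum to one. They are positive for large $n$, because $n^{-1/2}\varepsilon_n^{-k}\to0$. On the block, take the baseline
\[
\nu^*(t/n)-n^{-1/2}u\tr w(t/n)+\chi(t),\qquad\chi(t)=\varepsilon_nz\,h_r(t-iL).
\]
The last block is cut off at $n$. Property (i) is immediate. Write $\varpi^u$ for the law of $\chi$ on the current block.

\emph{Step 3: the intensity of the mixture.} For $t$ in block $i$, define
\begin{gather*}
\lambda_t^u=\nu^*(t/n)-n^{-1/2}u\tr w(t/n)+\int g(t-s;\theta^*+u/\sqrt n)\dd N_s,\\
\Lambda_t^u(\chi)=e^{-\int_{iL}^t\chi}\prod_{s\in N\cap(iL,t)}\Big(1+\frac{\chi(s)}{\lambda^u_s}\Big).
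\end{gather*}
Given all the draws, the likelihood relative to the intensity $\lambda^u$ is a product of such factors, one per block. The posterior law of the current $\chi$ is thus proportional to $\Lambda^u_t(\chi)\varpi^u(\mathrm{d}\chi)$. So the intensity under $\PP^u_n$ is
\[
\tilde\lambda^u_t=\lambda^u_t+A^u_t/B^u_t,\qquad A_t^u=\int\chi(t)\Lambda^u_t(\chi)\,\varpi^u(\mathrm{d}\chi),\qquad B^u_t=\int\Lambda^u_t(\chi)\,\varpi^u(\mathrm{d}\chi).
\]

Write $O_*(y_n)$ for variables whose $L^p(\PP^0_n)$ norms are $O(y_n)$ for every $p$, uniformly in $t$. Lemma~\ref{lm:mom} applies conditionally on the baseline. If $N_i$ is the number of points in the block, then $N_i$ and $e^{K\varepsilon_nN_i}$ are $O_*(1)$. So is $\xi_s=\sqrt n|\lambda^u_s-\lambda_s^0|$. The integral of $\xi$ against $N$ over the block is $O_*(1)$ as well, because $(\int\xi\dd N)^p\le N_i^{2p-1}+\int\xi^{2p}\dd N$ and $\xi$ is predictable. It follows that
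\[
\Lambda_t^u-\Lambda^0_t=O_*(\varepsilon_nn^{-1/2}),\qquad A^u_t=O_*(\varepsilon_n),\qquad B_t^u=1+O_*(\varepsilon_n),\qquad1/B^u_t=O_*(1).
\]
Next, $\Lambda_t^0(\chi)=\sum_{j\ge0}(\varepsilon_nz)^j\Lambda_{j,t}(h_r)$, where the iterated integrals are shifted to the block and computed with $\lambda^0$. Moreover $|\Lambda_{j,t}(h_r)|\le K^j(1+N_i)^j/j!$. The choice of the weights $q_j$ therefore gives
\begin{align*}
\sqrt n\int\chi(t)\Lambda^0_t(\chi)\,(\varpi^u-\varpi^0)(\mathrm{d}\chi)&=-u\tr\big(Y_t-w(iL/n)\big)+O_*(\varepsilon_n),\\
\sqrt n\int\Lambda^0_t(\chi)\,(\varpi^u-\varpi^0)(\mathrm{d}\chi)&=O_*(1),
\end{align*}
where $Y_t$ is computed on the block with $x=iL/n$. By [C1], $\sqrt n(\lambda^u_t-\lambda^0_t)=u\tr(U_t-w(iL/n))+O_*(n^{-1/2})$. Combining these estimates,
\begin{equation}\label{eq:mix}
\sqrt n(\tilde\lambda^u_t-\tilde\lambda^0_t)=u\tr(U_t-Y_t)+O_*(\varepsilon_n),\qquad\tilde\lambda_t^0=\lambda^0_t+O_*(\varepsilon_n).
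\end{equation}

\emph{Step 4: the expansion.} Let $\dd\tilde M=\dd N-\tilde\lambda^0\dd t$ and $Z_n=n^{-1/2}\int_0^n(U_t-Y_t)(\tilde\lambda_t^0)^{-1}\dd\tilde M_t$. In the bracket of $Z_n$ we may replace $\tilde\lambda^0$ by $\lambda^0$, and freeze $\nu^*$ on each block, at a cost $o_P(1)$. The baselines in the support of the prior converge uniformly to $\nu^*$. Lemmas~\ref{lm:erg} and~\ref{lm:adm} apply along every sequence of them, so the bracket tends to $\Gamma'$ in probability. Lyapunov's condition holds because the integrand is $O_*(1)$. Hence $Z_n\to\mathcal N(0,\Gamma')$ by \cite[Theorem~II.5.1]{ABGK}.

Put $y_t=\tilde\lambda_t^u/\tilde\lambda^0_t-1=O_*(n^{-1/2})$. Then $\E\int|y|^3\dd N=O(n^{-1/2})$, and $\int y^2\dd\tilde M$ has variance $O(1/n)$. Consequently
\[
\log\frac{\mathrm{d}\PP_n^u}{\mathrm{d}\PP_n^0}=\int_0^n\log(1+y)\dd N-\int_0^ny\tilde\lambda^0\dd t=\int_0^ny\dd\tilde M-\frac12\int_0^ny^2\tilde\lambda^0\dd t+o_P(1).
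\]
By \eqref{eq:mix}, this equals $u\tr Z_n-\frac12u\tr\Gamma'u+o_P(1)$.\qed

\end{document}
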